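# An inexact algorithm of optimal order for randomly sampled families of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatpour, Hezari and Salkuyeh studied inexact variants of the generalized SOR (GSOR) method for one complex symmetric linear system. We consider $m$ such systems, with unrelated right-hand sides, whose matrices depend affinely on a fixed number $d$ of parameters. The constant term $W$ is real and positive definite, the other terms are bounded relative to $W$, and the real parts are uniformly positive definite. For independent uniform parameter values and small $\varepsilon$, we prove that, with probability at least $0.95$, the worst-case number of matrix-vector products needed for accuracy $\varepsilon$ in exact arithmetic has order

$$m+\bigl(m^{1-1/d}+m/g\bigr)\log(1/\varepsilon).$$

Here $e^{-g}$ is the conjugate gradient (CG) convergence factor for the preconditioned matrix $W$. A restarted Taylor method with CG inner iterations attains this order. The lower bound holds for all adaptive randomized algorithms when the matrix order is unrestricted. Noncommutativity is essential: for $d=2$ and exact inner solves, the cost per digit has order $\sqrt m$ in general, but is bounded independently of $m$ for commuting coefficients.

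**Keywords:** Complex symmetric systems, parametrized systems, inexact algorithm, GSOR method, matrix-vector complexity.

**AMS Subject Classification:** 65F10, 65Y20, 68Q17.

## 1 Introduction

We are concerned with the $m$ linear systems

$$A(\tau_j)x_j=b_j,\quad j=1,\dots,m,\qquad\text{with}\qquad A(t)=W+\sum_{k=1}^d\omega_kt_kT_k. \tag{1}$$

Here $W,T_1,\dots,T_d\in\mathbb R^{n\times n}$ are symmetric, $\omega_k\in\{1,i\}$ and $b_j\in\mathbb C^n$. The *nodes* $\tau_j=(\tau_{j1},\dots,\tau_{jd})$ are distinct points of $[-1,1]^d$, and $Z$ denotes their set. We assume that

$$I\preceq W\preceq\kappa I,\qquad -\gamma W\preceq T_k\preceq\gamma W,\qquad \nu:=1-\gamma\cdot\#\{k:\omega_k=1\}>0, \tag{2}$$

where $\gamma>0$. The last condition is void when all $\omega_k$ equal $i$. Such families arise when damping or absorption coefficients are varied in vibration and Helmholtz problems. The real case arises in parametrized diffusion problems.

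For a single matrix $W+iT$, Salkuyeh et al. [12] applied the GSOR iteration to

$$\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}f_1\\f_2\end{bmatrix}. \tag{3}$$

Each step requires two solves with $W$, which Edalatpour et al. [5] replaced by inner CG iterations. If $\gamma$ is the spectral radius of $W^{-1}T$, the optimal convergence factor with exact solves is

$$\frac{\sqrt{1+\gamma^2}-1}{\sqrt{1+\gamma^2}+1}.$$

This is the square of the Chebyshev factor for one system with matrix $W+iT$. For complex $f_1,f_2$, however, (3) is equivalent to the two systems $(W\pm iT)(u_1\pm iu_2)=f_1\pm if_2$, whose right-hand sides are unrelated. Thus GSOR solves two systems at the cost per digit of one. We ask how far such savings can go, and how much of them survives inexact inner solves.

For $d=1$ and exact solves, (1) is a family of shifted systems. These share a Krylov space if the right-hand sides coincide [6]. Osborn [11] showed how to reduce unrelated right-hand sides to this case, and Soodhalter [13] treated them by block recycling. For several parameters and a common right-hand side, Taylor expansions [3] need $O(\log^d(1/\varepsilon))$ exact solves, and low-rank methods [7] exploit the same smoothness. The matrix-vector lower bounds of Nemirovsky [9], Dereziński et al. [4] and Chen et al. [1] concern a single system. We know of no matching bounds for (1) with $d\ge2$ in the literature.

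We measure cost as follows. A *query* submits a real vector $v$ and returns $Wv,T_1v,\dots,T_dv$. A split preconditioner for $W$ is regarded as absorbed into all the matrices. A query then amounts to a bounded number of preconditioner solves, and $\kappa=1$ corresponds to exact solves with $W$.

An algorithm knows the nodes, the right-hand sides and the constants in (2). It may be adaptive and randomized, and all its other arithmetic is free and exact. For every $n$ and all matrices satisfying (2), it must achieve

$$\max_j\|b_j-A(\tau_j)x_j\|_{W^{-1}}\le\varepsilon\max_j\|b_j\|_{W^{-1}} \tag{4}$$

with probability at least $1/2$. Let $N(Z)$ be the least worst-case number of queries of such an algorithm. Let $N_1(Z)$ be the corresponding number when $b_1=\dots=b_m$. Put

$$L=\log\frac1\varepsilon,\qquad g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad F(x)=x+\Bigl(x^{1-1/d}+\frac xg\Bigr)L,$$

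with $1/g=0$ when $\kappa=1$.

Our main result, Theorem 6, concerns independent uniform nodes and sufficiently small $\varepsilon$. It states that, with probability at least $0.95$,

$$N(Z)\asymp F(m),\qquad N_1(Z)\asymp F(\min\{m,L^d\}), \tag{5}$$

with constants independent of $m$, $\kappa$ and $\varepsilon$. In particular, for $L\ge m^{1/d}$ and exact inner solves, the $m$ systems cost as much as $m^{1-1/d}$ single systems, whether or not their right-hand sides agree. In this range the full saving survives inexact solves precisely when $g$ is at least of order $m^{1/d}$. For a preconditioner of fixed quality $\kappa>1$, only a constant factor can be saved.

Throughout, $0<\varepsilon\le1/e$ and $\|x\|_M^2=x^*Mx$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $\gamma$, the $\omega_k$ and a number $\Gamma$ fixed in Section 3. For a polynomial $p$, we write $\|p\|_1$ for the sum of the moduli of its coefficients.

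Section 2 presents the algorithm and its convergence analysis. Section 3 proves the lower bounds, and Section 4 derives (5). Commuting coefficients are treated in Section 5, and Section 6 concludes.

## 2 The inexact restarted Taylor method

Define the *size* of a nonzero polynomial $p$ as $\max\{\deg p,\log\|p\|_1\}$. The size of a product is at most the sum of the sizes. The *height* of $Z$ is the least $q\ge1$ for which there are polynomials $\ell_1,\dots,\ell_m$ of size at most $q$ with

$$\ell_j(\tau_j)=1,\qquad \ell_j(\tau_l)=0\quad(l\ne j).$$

These polynomials are linearly independent, and they are $qe^q$-Lipschitz on the cube in the maximum norm. Hence

$$m\le(q+1)^d\le e^{dq},\qquad \|\tau_j-\tau_l\|_\infty\ge e^{-2q}\quad(j\ne l). \tag{6}$$

Let $\varphi(\zeta)=\sum_{l\ge1}\varphi_l\zeta^l$ map the unit disc conformally onto

$$\{t\in\mathbb C:\operatorname{dist}(t,[-1,1])<\nu/(2d\gamma)\}.$$

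Put $\Phi(\zeta)=(\varphi(\zeta_1),\dots,\varphi(\zeta_d))$ and $\xi_j=\Phi^{-1}(\tau_j)$. Then $\|\xi_j\|_\infty\le\theta$ for a constant $\theta<1$.

The method combines the Taylor recursion of [3] with the classical use of conformal maps in iterative methods [10]. In each sweep the $m$ current residuals are interpolated by one analytic function, so that one expansion corrects all the systems.

**The inexact restarted Taylor (IRT) method**

*Given an integer $K\ge1$ and a tolerance $\delta$, start from $x_1=\dots=x_m=0$ and repeat the following sweep.*

(a) *Set $r_j=b_j-A(\tau_j)x_j$ and*

$$f(\zeta)=\sum_j\ell_j(\Phi(\zeta))r_j=\sum_\alpha f_\alpha\zeta^\alpha.$$

*If all the $r_j$ are equal, take $f\equiv r_1$ instead.*

(b) *For $\alpha\in\{0,\dots,K\}^d$, in order of increasing $|\alpha|$, set*

$$h_\alpha=f_\alpha-\sum_{k=1}^d\omega_k\sum_{l=1}^{\alpha_k}\varphi_lT_ku_{\alpha-le_k}.$$

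*Apply CG to the real and imaginary parts of $Wu=h_\alpha$ to obtain $u_\alpha$ with*

$$\|h_\alpha-Wu_\alpha\|_{W^{-1}}\le\delta\|h_\alpha\|_{W^{-1}}.$$

(c) *Add $\sum_{\alpha\in\{0,\dots,K\}^d}u_\alpha\xi_j^\alpha$ to $x_j$, for every $j$.*

The next theorem bounds the cost of this method.

**Theorem 1.** *For every node set $Z$ of height $q$,*

$$N(Z)\le C(q^d+q^{d-1}L)(1+q/g),\qquad N_1(Z)\le CL^d(1+L/g).$$

*Proof.* For $\zeta$ in the unit polydisc, (2) gives $\operatorname{Re}\,x^*A(\Phi(\zeta))x\ge\frac\nu2\|x\|_W^2$. Therefore

$$\|A(\Phi(\zeta))^{-1}r\|_W\le\frac2\nu\|r\|_{W^{-1}}. \tag{7}$$

Put $p_\alpha=h_\alpha-Wu_\alpha$, and let $p(\zeta)=\sum p_\alpha\zeta^\alpha$, summed over $\{0,\dots,K\}^d$. Define

$$u(\zeta)=A(\Phi(\zeta))^{-1}(f(\zeta)-p(\zeta)).$$

Comparing powers of $\zeta$ shows that the computed vectors $u_\alpha$ are Taylor coefficients of $u$. We denote the remaining coefficients by $u_\alpha$ as well.

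Let $\|u\|$, $\|f\|$ and $\|p\|$ be the $\ell^2$ norms of the coefficient sequences, using $\|\cdot\|_W$ for $u$ and $\|\cdot\|_{W^{-1}}$ for $f$ and $p$. Suppose that $\delta\le\nu/8$. Parseval's identity, (7) and the inner tolerance give

$$\|u\|\le\frac2\nu(\|f\|+\|p\|),\qquad \|p\|\le2\delta\|u\|.$$

Hence $\|u\|\le4\|f\|/\nu$.

Since $f(\xi_j)=r_j$, the new residual of the $j$th system is

$$p(\xi_j)+A(\tau_j)\sum_{\alpha\notin\{0,\dots,K\}^d}u_\alpha\xi_j^\alpha.$$

By the Cauchy–Schwarz inequality, its $W^{-1}$-norm is at most $C(\delta+\theta^K)\|f\|$. The definition of $q$ and (6) give

$$\|f\|\le e^{Cq}\max_j\|r_j\|_{W^{-1}}.$$

Take $K=\lceil C_1q\rceil$ and $\delta=\theta^K$, with a sufficiently large constant $C_1$. Each sweep then multiplies the largest residual norm by at most $e^{-q}$, so $\lceil L/q\rceil$ sweeps suffice.

The standard CG bound shows that $\lceil\log(2/\delta)/g\rceil$ steps suffice for each real inner system. For $\kappa=1$ we simply have $u_\alpha=h_\alpha$. Two further queries give $Wu_\alpha$ and all $T_ku_\alpha$, from which the residuals are updated. A sweep therefore uses at most $CK^d(1+K/g)$ queries. This proves the first bound.

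For a common right-hand side, the first sweep has $f\equiv b_1$. One sweep with $K=\lceil C_1L\rceil$ and $\delta=\theta^K$ gives the second bound. □

## 3 The lower bounds

Many methods factorize matrices other than $W$, as the preconditioned GSOR method in [5] does with $W+T$. To cover this possibility, fix $\Gamma\ge0$. A *solve query* submits a real vector $v$ and a vector $\sigma\in\mathbb C^d$ with $\|\sigma\|_1\le\Gamma$. It returns

$$\Bigl(W+\sum_k\sigma_kT_k\Bigr)^{-1}v,$$

or zero if the matrix is singular. Solve queries are allowed only where we say so.

For an instance with real right-hand sides, start from the real span $V_0$ of the $b_j$. Obtain $V_{l+1}$ from $V_l$ by making one query at a vector of $V_l$ and adjoining the real and imaginary parts of the answers. We call $V_N$ an *$N$-step space*.

The first lemma reduces arbitrary algorithms to such spaces. It adapts the random-rotation arguments used for one matrix in [2, 4].

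**Lemma 1.** *Suppose that an algorithm achieves (4) with probability at least $1/2$ on all instances satisfying (2), using at most $N$ ordinary or solve queries. Then every such instance with real right-hand sides has an $N$-step space $V$ such that some $x_1,\dots,x_m\in V+iV$ satisfy (4) with $2\varepsilon$ in place of $\varepsilon$. The vectors $\sigma$ used to build $V$ come from one run of the algorithm. The same holds if all instances are restricted to a common right-hand side.*

*Proof.* Let the instance have order $n$, and let $R$ be a large integer. Identify $\mathbb R^n\otimes\mathbb R^R$ with the $n\times R$ matrices, and let $Q$ be a Haar-distributed orthogonal map of this space. Run the algorithm on

$$Q(W\otimes I)Q^T,\qquad Q(T_k\otimes I)Q^T,\qquad Q(b_j\otimes e_1).$$

We may assume that it makes exactly $N$ queries. Treat the real and imaginary parts of its outputs as $2m$ further queries that receive no answer.

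We fix the algorithm's random bits and expose $Q$ gradually, on subspaces $\mathcal K_l$ with $\mathcal K_0=\operatorname{span}\{b_j\otimes e_1\}$. Two properties are maintained:

- The exposed data determine everything the algorithm has seen.
- Conditionally on these data, $Q$ is uniform among the orthogonal maps with the given restriction to $\mathcal K_l$.

Let $v$ be the next query vector, and let $v'$ be its component orthogonal to $Q\mathcal K_l$. If $v'\ne0$, then $Q^Tv'/\|v'\|$ is conditionally uniform on the unit sphere of $\mathcal K_l^\perp$. Multiply it by an independent chi-distributed length and add an independent standard Gaussian vector of $\mathcal K_l$. This produces a standard Gaussian matrix $G_l$, independent of the past, with

$$Q^Tv\in\mathcal K_l+\mathbb RG_l.$$

If $v'=0$, take a fresh Gaussian matrix $G_l$.

Expose $G_l$, which determines $Q^Tv$. Let $\mathcal K_{l+1}$ be spanned by $\mathcal K_l$, $G_l$, and the real and imaginary parts of the answers of the unrotated matrices at $Q^Tv$. Expose $Q$ on $\mathcal K_{l+1}$. Both properties persist.

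The rows of all the $G_l$ span a rotation-invariant random subspace $Y\subset\mathbb R^R$ of dimension at most $n(N+2m)$. Thus $\mathbb E\|P_Ye_1\|^2\le n(N+2m)/R$. For large $R$, there is an outcome on which the algorithm succeeds and $\|P_Ye_1\|^2\le3/4$. For this outcome choose $y\perp Y$ with $y_1=1$ and $\|y\|\le2$.

The map $\Pi X=Xy$ annihilates every $G_l$ and sends $b_j\otimes e_1$ to $b_j$. It also satisfies $\Pi(M\otimes I)=M\Pi$ for every matrix $M$. Hence the spaces $\Pi\mathcal K_l$ form the chain of an $N$-step space. Applying $\Pi Q^T$ to the outputs gives the required vectors, because $\Pi$ increases the residual norms by a factor of at most two. □

The second lemma bounds the dimension of an invariant subspace that nearly contains a kernel.

**Lemma 2.** *Let $B$ be an operator on a complex Hilbert space, with $\|B\|\le\beta$ and $\beta\ge1$. Let $V$ be a finite-dimensional invariant subspace with $|\det(B|_V)|\ge1$. Suppose that $y_1,\dots,y_m\in\ker B$ and $\mu,\eta>0$ satisfy*

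$$\Bigl\|\sum_ja_jy_j\Bigr\|\ge\mu\|a\|_2\quad(a\in\mathbb C^m),\qquad \operatorname{dist}(y_j,V)\le\eta.$$

*Then*

$$\dim V\cdot\log\beta\ge\frac m2\log\frac{\mu}{3\eta}.$$

*Proof.* We may assume that $3\eta<\mu$. The map $a\mapsto(I-P_V)\sum a_jy_j$ has squared Frobenius norm at most $m\eta^2$. Its norm is therefore at most $\sqrt2\,\eta$ on a subspace of dimension at least $m/2$.

For $a$ in that subspace and $y=\sum a_jy_j$, we have $\|y-P_Vy\|\le(\sqrt2\,\eta/\mu)\|y\|$. In particular, $\|P_Vy\|\ge\|y\|/2$. Since $By=0$,

$$\|BP_Vy\|\le\beta\,\frac{3\eta}\mu\,\|P_Vy\|.$$

So at least $m/2$ singular values of $B|_V$ are at most $3\beta\eta/\mu$. The others are at most $\beta$, and the product of all of them is at least one. □

The *poles* of a run are the origin and, for every solve query $\sigma$, the two points $(\sigma_k/\omega_k)_k$ and $(\bar\sigma_k/\omega_k)_k$. For a node set of height $q$, a node is *hit* if it lies within $e^{-7q}$ of a pole in the maximum norm. By (6), each pole hits at most one node.

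The next theorem is the source of the exponent $1-1/d$. Its hard instance is a truncation of Voiculescu's free semicircular system [15].

**Theorem 2.** *Let $Z$ have height $q$. Suppose that an algorithm solves the problem with $\kappa=1$ and a common right-hand side, using at most $N$ ordinary or solve queries. If every run hits at most $m/2$ nodes, then*

$$1+(d+1)N\ge c\,\frac mq\,(L-Cq).$$

*Proof.* **Step 1: an infinite instance.** Let $\mathcal F$ have an orthonormal basis $e_w$ indexed by the finite words in $1,\dots,d$, including the empty word $\emptyset$. Define $S_ke_w=e_{kw}$, so that

$$S_j^*S_k=\delta_{jk}I,\qquad S_k^*e_\emptyset=0.$$

Take $W=I$, $b_j=e_\emptyset$ and $T_k=\lambda H_k$, where

$$H_k=S_k+S_k^*,\qquad \lambda=\min\Bigl\{\frac\gamma2,\frac1{12d(d+\Gamma)}\Bigr\}.$$

For $t\in\mathbb C^d$ with $\|t\|_1\le d+\Gamma$, put

$$u_k=\lambda\omega_kt_k,\qquad s=\frac2{1+\sqrt{1-4u\cdot u}},\qquad z=z(t)=-su,$$

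where $u\cdot u=\sum u_k^2$. Then

$$s=1+z\cdot z,\qquad \tfrac12\le|s|\le2,\qquad \|z\|_1\le\tfrac1{6d},\qquad \|A(t)-I\|\le\tfrac16.$$

Direct multiplication gives

$$A(t)=s^{-1}\Bigl(I-\sum_kz_kS_k^*\Bigr)\Bigl(I-\sum_kz_kS_k\Bigr). \tag{8}$$

Thus $y(t)=A(t)^{-1}e_\emptyset$ satisfies $y(t)=se_\emptyset+\sum z_kS_ky(t)$. It follows that

$$S_k^*y(t)=z_ky(t),\qquad \|y(t)\|\ge\tfrac12.$$

Let $D=\lfloor q\rfloor+1$. For a polynomial $p$ of degree at most $D$, the expression

$$\hat p(z)=(1+z\cdot z)^D\,p\Bigl(\Bigl(\frac{-z_k}{\lambda\omega_k(1+z\cdot z)}\Bigr)_k\Bigr)$$

is a polynomial with $\|\hat p\|_1\le e^{Cq}\|p\|_1$. Define $B_p$ by substituting $S_k^*$ for $z_k$, with a fixed order of the factors in each monomial. Then

$$\|B_p\|\le e^{Cq}\|p\|_1,\qquad B_py(t)=s^Dp(t)y(t). \tag{9}$$

Write $y_j=y(\tau_j)$. Applying the operators $B_{\ell_j}$ and using (6), we obtain

$$\Bigl\|\sum_ja_jy_j\Bigr\|\ge e^{-Cq}\|a\|_2. \tag{10}$$

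**Step 2: queries generate invariant subspaces.** Call a finite-dimensional complex subspace $V\subset\mathcal F$ *triangular* if it has a complete flag invariant under all the $S_k^*$, such that on each one-dimensional quotient the tuple $(S_k^*)_k$ acts as $z(t)$ for some pole $t$. The space $\mathbb Ce_\emptyset$ is triangular.

Let $V$ be triangular and $v\in V$. Since $S_k^*v\in V$, adjoining $H_kv$ is the same as adjoining $S_kv$. As $S_j^*S_kv\in V$ for all $j$, the enlarged space is triangular, with pole $0$.

Now let $x=A(t)^{-1}v$ for a pole $t$. By (8),

$$x=v'+\sum_kz_kS_kx,\qquad v'=s\Bigl(I-\sum_kz_kS_k^*\Bigr)^{-1}v\in V.$$

Hence $S_k^*x-z_kx\in V$. Adjoining $x$ therefore also gives a triangular space.

**Step 3: passage to finite matrices.** Put $N'=1+(d+1)N$, and let $V$ be triangular of dimension at most $N'$. In an orthonormal basis adapted to its flag, each $S_k^*|_V$ is a diagonal matrix of norm at most $1/(6d)$ plus a strictly triangular matrix of norm at most two. Any product containing $N'$ of the strictly triangular factors vanishes. Expanding products of length $l$, we find that the coordinates of every $v\in V$ satisfy

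$$\sum_{|w|=l}3^l|v_w|\le(12d(l+1))^{N'}2^{-l}\|v\|. \tag{11}$$

Let $H_k^{(h)}$ be the compression of $H_k$ to the words of length at most $h$. Replacing $H_k$ by $H_k^{(h)}$ gives a finite real instance $A^{(h)}(t)$ satisfying (2), with $\|A^{(h)}(t)^{-1}\|\le6/5$. By the Neumann series, its solutions $y_j^{(h)}$ tend to $y_j$ as $h\to\infty$.

Define a linear map $E_h$ recursively by

$$E_he_\emptyset=e_\emptyset,\qquad E_he_{kw}=H_k^{(h)}E_he_w-E_hS_k^*e_w.$$

By induction, $\|E_he_w\|\le3^{|w|}$, and $E_he_w=e_w$ for $|w|\le h$. Thus $E_h$ is defined on all $v$ with $\sum3^{|w|}|v_w|<\infty$, and on these vectors

$$E_hH_k=H_k^{(h)}E_h. \tag{12}$$

By (11), there are numbers $\eta_h\to0$ such that $\|E_hv-v\|\le\eta_h\|v\|$ on every triangular space of dimension at most $N'$. These numbers do not depend on the poles. Fix $h$ so large that

$$\eta_h\le\tfrac12,\qquad 6\eta_h+\max_j\|y_j^{(h)}-y_j\|\le\varepsilon.$$

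Apply Lemma 1 to the finite instance. It gives vectors $x_j$ in the complexification of an $N$-step space, with $\|x_j-y_j^{(h)}\|\le3\varepsilon$ and hence $\|x_j\|\le3$. Each step in the construction of this complex space adjoins either the $d$ vectors $H_k^{(h)}v$, or the vectors $A^{(h)}(t)^{-1}v$ for two poles $t$.

Repeat these steps in $\mathcal F$, each time at a preimage of $v$ under $E_h$ in the space already built. By Step 2, (11) and (12), this gives a triangular space $V$ of dimension at most $N'$ which $E_h$ maps onto the complexified $N$-step space. Write $x_j=E_hv_j$ with $v_j\in V$. Then $\|v_j\|\le6$, and therefore

$$\operatorname{dist}(y_j,V)\le4\varepsilon. \tag{13}$$

**Step 4: a polynomial through the nodes.** Let $J$ index the nodes that are not hit, so that $|J|\ge m/2$. The polynomials

$$1-\sum_{j\in J}\ell_j(t),\qquad (t_k-\tau_{jk})\ell_j(t)\quad(j\in J,\ 1\le k\le d)$$

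vanish at all these nodes. At each pole, one of them has modulus at least $e^{-7q}/(2m)$. Indeed, if the first has modulus below $1/2$, then $|\ell_j(t)|>1/(2m)$ for some $j\in J$.

Let $\psi$ be their sum with independent uniform phases as coefficients. Jensen's formula, applied to the phase of the largest term, gives

$$\mathbb E\log|\psi(t)|\ge\log\frac{e^{-7q}}{2m}\ge-Cq$$

at every pole. The matrix $B_\psi|_V$ is triangular, and its diagonal entries are the numbers $s^D\psi(t)$ at poles. We can therefore fix the phases so that

$$|\det(B_\psi|_V)|\ge e^{-Cq\dim V}.$$

By (9), $\|B_\psi\|\le e^{Cq}$ and $B_\psi y_j=0$ for $j\in J$. Apply Lemma 2 to $e^{Cq}B_\psi$, using (10) and (13). It gives

$$CqN'\ge\frac{|J|}2(L-Cq),$$

which proves the theorem. □

The next theorem accounts for the inner iterations and for the number of right-hand sides.

**Theorem 3.** *Let $Z$ have height $q$.*

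(a) *If $\kappa>1$, then*

$$N(Z)+\frac m2\ge\frac{m(L-C)}{2g},\qquad N_1(Z)+\frac m2\ge\frac{m(L-Cq)}{2g}.$$

(b) *If $m'$ nodes satisfy $|\tau_{j1}|\ge10^{-3}$ and $\varepsilon\le c$, then $N(Z)\ge3m'/4$.*

*Proof.* (a) Put $\rho=e^{-g}$, and let $S$ be the forward shift on $\ell^2$, with basis $e_0,e_1,\dots$. For $h>N$, let $J$ be the compression to $\operatorname{span}\{e_0,\dots,e_h\}$ of

$$(1-\rho)^{-2}\bigl((1+\rho^2)I-\rho(S+S^*)\bigr).$$

Its spectrum lies in $[1,\kappa]$. As $h\to\infty$, the normalized vector $J^{-1}e_0$ tends to $\chi=\sqrt{1-\rho^2}\,(\rho^l)_{l\ge0}$, and $S^*\chi=\rho\chi$.

Let $X_1,\dots,X_d$ be symmetric operators of norm at most $2\lambda$ on a finite-dimensional real space $E$, with $\lambda$ as above. Let $f_1,\dots,f_m\in E$ be unit vectors. Set $v=J^{-1/2}e_0$ and

$$W=I\otimes J,\qquad T_k=X_k\otimes\frac{vv^T}{v^TJ^{-1}v},\qquad b_j=f_j\otimes v.$$

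This instance satisfies (2), and $\|W^{-1/2}A(\tau_j)W^{-1/2}-I\|\le1/6$. Moreover, $\|b_j\|_{W^{-1}}=\|J^{-1}e_0\|$ and

$$W^{1/2}A(\tau_j)^{-1}b_j=w_j\otimes J^{-1}e_0,\qquad w_j=\Bigl(I+\sum_k\omega_k\tau_{jk}X_k\Bigr)^{-1}f_j.$$

Let $V$ be the $N$-step space of Lemma 1, with query vectors $v_0,\dots,v_{N-1}$. Write $S$ also for $I\otimes S$, put $\hat v_l=W^{1/2}v_l$, and define

$$\mathcal U_l=E\otimes e_0+\operatorname{span}\{S\hat v_0,\dots,S\hat v_{l-1}\}.$$

The range of $W^{1/2}T_k$ lies in $E\otimes e_0$. On vectors supported below level $h$, the matrix $W$ acts as a combination of $I$, $S$ and $S^*$. By induction, $\mathcal U_l$ contains $W^{1/2}V_l$, is invariant under $S^*$, and is supported on the levels up to $l$.

Let $\mathcal U$ be the complexification of $S^*\mathcal U_N$. It has dimension at most $N$ and is invariant under $S^*$, which acts on it nilpotently. For large $h$, Lemma 1 places $w_j\otimes\chi$ within $4\varepsilon$ of the complexification of $\mathcal U_N$. Applying $S^*$ gives

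$$\operatorname{dist}(w_j\otimes\chi,\mathcal U)\le4\varepsilon/\rho.$$

The operator $B=(I-\rho^{-1}S^*)(I-\rho S^*)^{-1}$ annihilates every $w_j\otimes\chi$ and has determinant one on $\mathcal U$. By von Neumann's inequality, $\|B\|\le1/\rho$. If $\|\sum a_jw_j\|\ge\mu\|a\|_2$ for all $a$, Lemma 2 therefore yields

$$Ng\ge\frac m2\log\frac{\mu\rho}{12\varepsilon}.$$

For the first inequality in (a), take $X_k=0$ and orthonormal $f_j$, so that $\mu=1$. For the second, take $X_k=\lambda H_k^{(h')}$ with $h'$ large, and $f_j=e_\emptyset$. Then (10) allows $\mu=e^{-Cq}$.

(b) On $\mathbb R^2\otimes\mathbb R^m$, take $W=I$ and

$$T_1=\lambda\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I,\qquad T_k=0\ \ (k>1),\qquad b_j=e_1\otimes e_j.$$

For each of the $m'$ nodes, the second block of the solution is a multiple of $e_j$ of norm at least $\lambda/2000$. The second blocks of an $N$-step space form a subspace of dimension at most $N$. Let $P$ be the orthogonal projector onto this subspace. For small $\varepsilon$, Lemma 1 gives $\|e_j-Pe_j\|\le1/2$ for these $m'$ indices. Hence $N\ge\operatorname{tr}P\ge3m'/4$. □

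## 4 The complexity for random nodes

It remains to show that random node sets have height of order $m^{1/d}$, the smallest order permitted by (6). We use two known inequalities.

**Theorem 4.** [8] *If a nonzero polynomial $P$ in $d$ variables has degree at most $l$ in each variable, then the mean of $\log|P|$ over the unit torus is at least $\log\|P\|_1-dl\log2$.*

**Theorem 5.** [14, Theorem 3.1.1] *Let $\mathcal G$ have probability at least $1/2$ in a product probability space. Outside a set of probability at most $4\cdot2^{-s}$, every point $x$ admits $y,y'\in\mathcal G$ such that $x_l\in\{y_l,y_l'\}$ for all but at most $s$ indices $l$.*

**Lemma 3.** *If the $m$ nodes are independent and uniform in $[-1,1]^d$, then their height satisfies $\mathbb Eq^r\le Cm^{r/d}$ for $0\le r\le d+1$.*

*Proof.* Condition on one node $a$. Let $l$ be the least integer with $(l+1)^d>3^dm$, so that $l\le3m^{1/d}$. Let $v=(\cos\vartheta_1,\dots,\cos\vartheta_d)$, with independent uniform angles.

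Translate the other nodes by $v$ and reduce them modulo $2\mathbb Z^d$. The resulting classes are independent of $v$, and each has $3^d$ representatives in $[-3,3)^d$. By counting coefficients, there is a nonzero polynomial $p$, of degree at most $l$ in each variable, that vanishes at all these representatives. Choose it as a measurable function of the classes. Then $p$ is independent of $v$, and $p(\cdot+v)$ vanishes at every node other than $a$.

Consider

$$P(w)=(w_1\cdots w_d)^l\,p\Bigl(\bigl(a_k+\tfrac12(w_k+w_k^{-1})\bigr)_k\Bigr).$$

By Theorem 4, the nonnegative random variable $\log(\|P\|_1/|p(a+v)|)$ has mean at most $dl\log4$. Thus $\|P\|_1\le16^{dl}|p(a+v)|$ with probability at least $1/2$.

The moduli of the tensor Chebyshev coefficients of $p(a+\cdot)$ sum to $\|P\|_1$. Conversion to monomials increases this sum by a factor of at most $3^{dl}$, and so does translation by $v-a$. Consequently, with probability at least $1/2$, the polynomial $p(\cdot+v)/p(a+v)$ has size at most $5dl$.

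Let $\mathcal G$ be the closed set of configurations of the other nodes at which some polynomial of size at most $5dl$ vanishes while taking the value one at $a$. We have shown that $\mathcal G$ has probability at least $1/2$.

Fix an integer $s\ge1$. Except with probability $(m+4)2^{-s}$, the conclusion of Theorem 5 holds and all other nodes are at distance at least $2^{-s}$ from $a$ in the maximum norm. In that case, multiply the polynomials belonging to $y$ and $y'$. For each of the at most $s$ remaining nodes, include a linear factor of size at most $s+1$ that vanishes there and equals one at $a$. The product has size at most $10dl+s(s+1)$.

A union bound over the choice of $a$ gives

$$\Pr\{q>30dm^{1/d}+s(s+1)\}\le m(m+4)2^{-s}.$$

Since $\log^2(2m)\le Cm^{1/d}$, the moment bounds follow. □

We can now prove the main result.

**Theorem 6.** *There are positive constants $c,C,\varepsilon_0$ with the following property. Let $m\ge1$, $\kappa\ge1$ and $\varepsilon\le\varepsilon_0$. Let the nodes be independent and uniform in $[-1,1]^d$, and put $M=\min\{m,L^d\}$. With probability at least $0.95$, both of the following statements hold.*

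(a) *The query complexities satisfy*

$$cF(m)\le N(Z)\le CF(m),\qquad cF(M)\le N_1(Z)\le CF(M).$$

(b) *If $\kappa=1$ and $L\ge Cm^{1/d}$, then at least $cm^{1-1/d}L$ queries are needed even for a common right-hand side, and even if solve queries with up to $m/8$ different vectors $\sigma$ are allowed in each run. When $\omega_1=i$, real vectors $\sigma$ need not be counted toward this limit.*

*Proof.* We begin with the upper bounds. If $m\le L^d$, Theorem 1 and Lemma 3 bound the expected cost of the IRT method by

$$C\Bigl(m+m^{1-1/d}L+\frac{m^{1+1/d}+mL}g\Bigr)\le CF(m).$$

If $m>L^d$, divide the indices into at most $3m/L^d$ groups of size at most $L^d$, and treat the groups separately. The expected total cost is at most $Cm(1+L/g)\le CF(m)$.

By Markov's inequality, $N(Z)\le CF(m)$ with probability at least $0.99$. Together with $N_1\le N$ and the second bound of Theorem 1, this gives $N_1(Z)\le CF(M)$.

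For the lower bounds, let $Z'$ consist of the first

$$m'=\min\{m,\lfloor(c_1L)^d\rfloor\}$$

nodes, where $c_1$ is a small constant. For small $\varepsilon_0$, we have $m'\ge1$ and $m'\asymp M$. With probability at least $0.99$, the height $q'$ of $Z'$ is at most $C(m')^{1/d}$. Choose $c_1$ so that the factors $L-Cq'$ in Theorems 2 and 3 are then at least $L/2$.

By Markov's inequality, with probability at least $0.99$, neither $Z$ nor $Z'$ has more than a quarter of its nodes in the strip $|t_1|<10^{-3}$. Assume that all three events occur.

An algorithm for $Z$ also solves the systems belonging to $Z'$. Without solve queries, its only pole is the origin, which can hit only nodes in the strip. After decreasing $\varepsilon_0$, Theorem 2 gives

$$N_1(Z)\ge cM^{1-1/d}L\ge cM.$$

Theorem 3(a) gives $N_1(Z)+M/2\ge cML/g$. Hence $N_1(Z)\ge cF(M)$.

For unrelated right-hand sides, Theorem 3 gives $N(Z)\ge cm$ and $N(Z)+m/2\ge cmL/g$. Since $N\ge N_1$ and

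$$m^{1-1/d}L\le\max\{m,M^{1-1/d}L\},$$

we obtain $N(Z)\ge cF(m)$.

In (b), we have $Z'=Z$. The counted vectors $\sigma$ contribute at most $m/4$ poles, which hit at most $m/4$ nodes. All remaining poles have a purely imaginary first coordinate, so they can hit only nodes in the strip. At most $m/2$ nodes are hit in total, and Theorem 2 applies. □

Randomness enters mainly through the height. By Theorems 1–3, any set of $m\ge2$ nodes with height $O(m^{1/d})$ satisfies

$$N(Z)\asymp N_1(Z)\asymp\bigl(m^{1-1/d}+m/g\bigr)L$$

once $L/m^{1/d}$ is sufficiently large, with constants depending also on the height bound. Tensor grids with $l\ge2$ equally spaced points on each side of the cube are examples, since their univariate Lagrange polynomials have coefficient sums at most $(2e)^{l-1}$.

## 5 The commuting case

Lower bounds for symmetric matrices usually reduce to scalar polynomial approximation on a spectrum. The next theorem shows that no simultaneously diagonalizable instance could prove Theorem 2 for $d=2$.

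**Theorem 7.** *Let $d=2$ and $\kappa=1$, and suppose that no three nodes are collinear. On instances with $T_1T_2=T_2T_1$, accuracy (4) can be achieved for arbitrary right-hand sides with at most $CL+C_Z$ queries. Here $C$ is independent of $m$ and $Z$, and $C_Z$ is independent of $\varepsilon$.*

*Proof.* Write $T=(T_1,T_2)$ and

$$a_j(s)=1+\omega_1\tau_{j1}s_1+\omega_2\tau_{j2}s_2.$$

The exact solutions satisfy $a_j(T)x_j=b_j$. Put $y_1=\sum_jx_j$ and $y_2=\sum_jjx_j$.

Consider the $(m+2)\times m$ polynomial matrix obtained by appending the rows $(1,\dots,1)$ and $(1,\dots,m)$ to $\operatorname{diag}(a_j(s))$. At any $s\in\mathbb C^2$, at most two of the $a_j$ vanish, so this matrix has full column rank. By the Nullstellensatz, its maximal minors generate the unit ideal. Combining the corresponding adjugates gives a polynomial left inverse.

Hence all the $x_j$ can be recovered from $y_1,y_2,b_1,\dots,b_m$ by applying fixed polynomials in $T$. This uses at most $C_Z$ queries and amplifies errors by at most $C_Z$.

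Let $a=\prod_ja_j$. The vectors $a(T)y_1$ and $a(T)y_2$ can be computed from the $b_j$ with $C_Z$ queries. The joint spectrum of $T$ lies in $[-\gamma,\gamma]^2$, where $\operatorname{Re}a_j\ge\nu$. Thus $1/a$ is holomorphic in a complex neighborhood of this square that does not depend on $Z$. Its Chebyshev expansion, truncated at degree $K$ in each variable, has error at most $C_Ze^{-cK}$ on the square.

Any polynomial of these degrees can be applied to a vector $v$ in the form

$$\sum_{l=0}^KT_2^l\Bigl(\sum_{k=0}^Kp_{kl}T_1^kv\Bigr).$$

Computing the vectors $T_1^kv$ and then using Horner's rule in $T_2$ takes $2K$ complex products. Both $y_1$ and $y_2$ are therefore approximated with $8K$ real queries. Taking $K=\lceil CL+C_Z\rceil$ completes the proof. □

Random nodes in the square almost surely have no collinear triple. By Theorem 2 and Lemma 3, with high probability these same nodes require order $\sqrt m$ queries per digit when $T_1$ and $T_2$ need not commute. This distinction matters for testing: in Examples 1, 3 and 4 of [5], all coefficient matrices are polynomials in one discrete Laplacian.

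## 6 Conclusion

We have determined, up to constant factors, the query complexity of randomly sampled affine families of symmetric systems satisfying (2). The result is uniform in the number of systems, in sufficiently small tolerances, and in the quality of the inner preconditioner. The saving that GSOR obtains for two systems extends, at high accuracy, to a factor of order $m^{1/d}$ for $m$ systems with $d$ parameters. No algorithm in this model saves more in the worst case, and the saving is reduced to a constant when the preconditioner has fixed quality $\kappa>1$.

The dependence of the constants on $d$ and $\gamma$ is not sharp, and we have not determined the complexity for every node set. The analysis also ignores vector operations and rounding errors. The interpolated residuals may be larger than the original ones by a factor $e^{Cq}$, and we have not tested the method numerically.
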